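# kTH NEAREST NEIGHBOUR CLUSTERING ON FRACTALS: A DIMENSION GAP FOR RANK-CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The kth nearest neighbour clustering algorithm of Wong and Lane uses neither a dimension nor a volume. It can therefore be run on a sample from a positive continuous density on a compact fractal in $R^p$, and it is asked here whether the result can be right. The procedure is called rank-consistent if, for every such density, the proportion of pairs of observations that it orders wrongly by density tends to zero. For nondecreasing $k$ in the usual range, this is shown to hold exactly when small balls of equal radius have asymptotically equal reference measure at most centres. For $1\le s<p$, a reference measure of dimension $s$ with this property exists if and only if $s\le p-1$. The examples are built from explicit iterated coils, and on them the procedure is also strongly set-consistent. Rank-consistency fails for every measure of dimension strictly between $p-1$ and $p$, and for every Ahlfors regular measure of fractional dimension. For doubling measures of revolution, set-consistency is characterized as well.

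*Keywords:* HIGH-DENSITY CLUSTERS; kTH NEAREST NEIGHBOUR CLUSTERING; SET-CONSISTENCY; FRACTALS; UNIFORMLY DISTRIBUTED MEASURES.

## 1. INTRODUCTION

### 1.1 Shortcomings of the Existing Theory

Let $x_1,\dots,x_N$ be observations in $R^p$, and let $d_k(x_i)$ be the Euclidean distance from $x_i$ to the kth nearest of the others. Wong and Lane (1981) call $x_i$ and $x_j$ neighbours if $|x_i-x_j|\le\max\{d_k(x_i),d_k(x_j)\}$. They put
$$D(x_i,x_j)=\tfrac12[d_k(x_i)+d_k(x_j)]$$
for neighbours and $D=\infty$ for other pairs, and apply single linkage to $D$. The sample clusters at level $r\le\infty$ are thus the components of the graph with edges $\{D\le r\}$. The target is the tree of high-density clusters (Hartigan, 1975) of a Lebesgue density.

Finite-sample guarantees for related procedures were given by Chaudhuri and Dasgupta (2010) and Kpotufe and von Luxburg (2011). Balakrishnan et al. (2013) and Jiang (2017) extended the theory to smooth submanifolds, and Rinaldo and Wasserman (2010) studied kernel methods for distributions with components of several integer dimensions. Steinwart (2015) allows a general reference measure, but his estimator makes use of that measure. None of this work determines the reference measures for which a nearest neighbour procedure succeeds.

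There is a reason to expect that fractional dimensions are impossible. By a theorem of Marstrand (1964), the mass of a ball of radius $r$, divided by $r^s$, can have a positive finite limit on a set of positive measure only if $s$ is an integer. The obvious density estimate $k/(Nd_k^s)$ therefore has no population counterpart when $s$ is fractional. However, Wong and Lane observe that a monotone transformation of the density leaves its clusters unchanged, and for this reason they remove the volume from their algorithm. The mass of a ball is then free to be any increasing function of its radius. It is shown here that this freedom admits fractional dimensions, but not all of them.

### 1.2 Evaluating the Procedure on an Arbitrary Support

A *reference measure* is a Borel probability measure $\nu$ on $R^p$ without atoms and with compact support $X$. Let $B(x,r)$ denote a closed ball. The measure has *dimension* $s$ if $\log\nu B(x,r)/\log r\to s$ as $r\to0$, for $\nu$-almost all $x$. A *density* is a positive continuous function $f$ on $X$ with $\int f\,d\nu=1$. Its *high-density clusters* are the components of the sets $\{x\in X:f(x)\ge\lambda\}$.

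The observations are drawn independently from $f\,d\nu$. Throughout, $k=k(N)$ is any fixed nondecreasing sequence satisfying Wong and Lane's conditions

(a) $k/N\to0$, and

(b) $k/\log N\to\infty$.

Three properties of the procedure will be considered. Each is required to hold for every density $f$.

**Definition 1:** The procedure is *rank-consistent* for $\nu$ if
$$\Pr\{f(x_1)>f(x_2)\text{ and }d_k(x_1)\ge d_k(x_2)\}\to0 .$$

**Definition 2:** It is *strongly set-consistent* for $\nu$ if, for any disjoint high-density clusters $A$ and $A'$, with probability 1 the sets $A_N$ and $A'_N$ are disjoint for all large $N$. Here $A_N$ is the smallest sample cluster containing the observations in $A$, and likewise for $A'_N$.

For the third property, let $D^*_{ij}$ be the level at which $x_i$ and $x_j$ are first joined, with $D^*_{ii}=d_k(x_i)$. For connected $X$, let $f^*(x,y)$ be the largest $\lambda$ at which $x$ and $y$ share a high-density cluster.

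**Definition 3:** The procedure is *height-consistent* for $\nu$ if there are nonincreasing functions $g_N$ such that $\max_{i,j}|g_N(D^*_{ij})-f^*(x_i,x_j)|\to0$ with probability 1.

Definition 2 is the one used by Wong and Lane. Definition 3 is convergence in the merge distortion of Eldridge, Belkin and Wang (2015), up to a relabelling of the levels. Taking $i=j$ shows that it implies Definition 1.

### 1.3 The Dimension Gap

**Main Theorem:** *Let $1\le s<p$. The following are equivalent.*

*(i) The procedure is rank-consistent for some reference measure of dimension $s$ in $R^p$.*

*(ii) The procedure is rank-consistent, strongly set-consistent and height-consistent for some reference measure of dimension $s$ in $R^p$ whose support is homeomorphic to a circle or a product of circles.*

*(iii) $s\le p-1$.*

For example, the procedure recovers the whole tree of every density on a certain curve of dimension $3/2$ in space. For every measure of dimension $3/2$ in the plane, there is a density for which it misorders a nonvanishing proportion of the pairs.

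The closest geometric work is that of Preiss (1987). He studied limits of $\nu B(x,r)/h(r)$ for general functions $h$, showed that they can exist when $h$ is not a power, and related them to uniformly distributed measures by magnification. Lemma 2 below adapts this method to convergence in measure, and rests on a theorem of Kirchheim and Preiss (2002). The curves constructed here are relatives of the quasi-helices of Kahane (1981) and the embeddings of Assouad (1983). I know of no earlier determination of the attainable dimensions.

A criterion for consistency is established in Section 2. The gap is proved in Section 3, and the examples are constructed in Section 4. In Section 5, set-consistency is characterized for doubling measures of revolution. Outside that class, it is not claimed that set-consistency alone forces the gap. Rates of convergence and dimensions below 1 are not treated.

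## 2. A CRITERION FOR CONSISTENCY

The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ denotes equality up to such factors. Put $\theta_N=k/N$. Since $k$ is nondecreasing, $\theta_{N+1}\ge\theta_NN/(N+1)$. Hence
$$\text{for any positive }m_n\to0\text{ there are }N_n\to\infty\text{ with }\theta_{N_n}/m_n\to1. \tag{2.1}$$

### 2.1 Even Measures

**Definition 4:** A reference measure is *even* if there is a positive nondecreasing function $h$, its *gauge*, such that $\nu B(x,r)/h(r)\to1$ in $\nu$-measure as $r\to0$. It is *uniformly even* if the convergence is uniform on $X$.

As there are no atoms, $h(r)\to0$. Normalized volume on a compact $C^1$ submanifold without boundary is uniformly even.

For any Borel set $E$, any $r>0$ and any $t\ge1$,
$$\int\frac{\nu(E\cap B(x,tr))}{\nu B(x,r)}\,d\nu(x)\le Ct^p\,\nu(E). \tag{2.2}$$
To see this, partition $R^p$ into cubes of diameter $r$. On a cube $Q$ the denominator is at least $\nu(Q)$, and each point of $E$ is within $tr$ of at most $Ct^p$ cubes.

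**Lemma 1:** *The gauge of an even measure satisfies $h(2r)\le Ch(r)$ for small $r$, and $h(r+)/h(r-)\to1$ as $r\to0$.*

**Proof:** The first assertion follows from (2.2), with $E=R^p$ and $t=2$, and Markov's inequality.

Taking one-sided limits in the radius shows that the masses of the closed and the open ball, divided by $h(r+)$ and $h(r-)$ respectively, tend to 1 in measure. It is therefore enough to show that $\nu(\partial B(x,r))/\nu B(x,r)\to0$ in measure.

Remove in turn the countably many lines of positive measure, then the planes of positive remaining measure, and so on. Up to a null set, this splits $X$ into countably many Borel pieces $E$. Each lies in an affine subspace $L$ whose proper affine subspaces meet $E$ in null sets.

Fix such a piece and a radius $r$. Two spheres of radius $r$ with distinct centres in $E$ meet, within $L$, in a subset of a proper affine subspace. So $\nu(E\cap\partial B(x,r))=0$ for all but countably many $x\in E$, and hence for almost all. Finally, $\nu(B(x,r)\setminus E)/\nu B(x,r)\to0$ for almost all $x\in E$, by the density theorem for Radon measures (Mattila, 1995, Corollary 2.14). ∎

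For $\lambda>0$ put $r_N(\lambda)=\sup\{r:h(r)\le\theta_N/\lambda\}$. By Lemma 1,
$$r_N(\lambda)\to0,\qquad h(r_N(\lambda))\sim\theta_N/\lambda. \tag{2.3}$$

### 2.2 The Criterion

**Theorem 1:** *(i) The procedure is rank-consistent for $\nu$ if and only if $\nu$ is even.*

*(ii) If $\nu$ is uniformly even, the procedure is strongly set-consistent. If in addition $X$ is connected and locally connected, it is height-consistent, with $g_N(r)=k/(Nh(r))$.*

**Proof of (i):** Let $\nu$ be even. By (2.3), the probability content of $B(x_1,r_N(\lambda))$, divided by $\theta_N$, tends in probability to $f(x_1)/\lambda$. Since $k\to\infty$, Chebyshev's inequality shows that
$$d_k(x_1)\le r_N(\lambda)<d_k(x_2)$$
on the event $\{f(x_1)>\lambda>f(x_2)\}$, apart from a set of vanishing probability. These events, for rational $\lambda$, exhaust $\{f(x_1)>f(x_2)\}$. Rank-consistency follows.

Now let $\nu$ not be even. Then the smallest median of $x\mapsto\nu B(x,r)$ is not a gauge. So there are $\delta\in(0,\frac12]$, positive sequences $r_n\to0$ and $m_n\to0$, and sets $E_n,F_n$ of measure at least $\delta$, such that
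$$\nu B(x,r_n)\le m_n\ \text{ on }E_n,\qquad \nu B(x,r_n)\ge(1+\delta)m_n\ \text{ on }F_n .$$

By Fubini's theorem, almost every linear functional separates $\nu\times\nu$-almost all pairs of points. Centre and scale one of them to obtain a function $g$ with $\int g\,d\nu=0$ and $|g|\le\delta/5$ on $X$. For one of the two densities $f=1\pm g$, and for infinitely many $n$, the event
$$\{x_1\in E_n,\ x_2\in F_n,\ f(x_1)>f(x_2)\}$$
has probability at least $\delta^2/3$.

On this event, the balls of radius $r_n$ about $x_1$ and $x_2$ have probability contents at most $(1+0.2\delta)m_n$ and at least $(1+0.7\delta)m_n$ respectively. By (2.1), choose sample sizes with $\theta_N\sim(1+0.5\delta)m_n$. Then $d_k(x_1)>r_n\ge d_k(x_2)$ with conditional probability tending to 1, and rank-consistency fails.

**Proof of (ii):** The argument follows the pattern of Chaudhuri and Dasgupta (2010). By (2.3), Chernoff's bound, condition (b) and the Borel–Cantelli lemma, the following holds with probability 1. For all rational $\lambda,\epsilon>0$, for large $N$, and for all $i$,
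$$f(x_i)\ge\lambda+\epsilon\ \Longrightarrow\ d_k(x_i)\le r_N(\lambda)\ \Longrightarrow\ f(x_i)\ge\lambda-\epsilon. \tag{2.4}$$
In particular, all the $d_k(x_i)$ lie between $r^-=r_N(\lambda_1)$ and $r^+=r_N(\lambda_2)$, for fixed rationals $\lambda_1>\max f$ and $0<\lambda_2<\min f$.

By Lemma 1 and uniform evenness, balls of radius $r^-/20$ centred in $X$ have probability content at least $c\theta_N$. A maximal $r^-/8$-separated subset of $X$ therefore has $O(N)$ points. The probability that one of these points has no observation within $r^-/8$ is $O(Ne^{-ck})$, which is summable. So eventually every point of $X$ is within $r^-/4$ of an observation. Two conclusions follow for large $N$.

(A) *The observations in a connected subset of $\{f\ge\lambda+2\epsilon\}$ lie in one sample cluster at level $r_N(\lambda)$.* Join two of them by a chain of points of the subset with steps at most $r^-/2$, and move each point to its nearest observation. Successive observations are within $r^-$, and so are neighbours. By uniform continuity they have $f\ge\lambda+\epsilon$, and (2.4) applies.

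(B) *Two distinct observations in one sample cluster at level $r_N(\lambda)$ are joined by a chain in $\{f\ge\lambda-2\epsilon\}$ with steps at most $r^+$.* An edge with $D\le r_N(\lambda)$ has an endpoint with $d_k\le r_N(\lambda)$, and its length is at most $r^+\to0$. Now use (2.4) and uniform continuity.

Let $A,A'$ be disjoint high-density clusters, and let $\lambda_0>0$ be the lower of their levels. They lie in different components of $\{f\ge\lambda_0\}$. A decreasing intersection of compact connected sets is connected, so they also lie in different components of $\{f\ge\lambda'\}$ for some positive $\lambda'<\lambda_0$. Different components of a compact set cannot be joined within it by chains with arbitrarily small steps. Choosing $\lambda'\le\lambda-2\epsilon<\lambda+2\epsilon\le\lambda_0$ in (A) and (B) gives set-consistency.

If $X$ is locally connected, nearby points lie in connected sets of uniformly small diameter. Then (A), (B) and (2.4) give, for large $N$ and all $i,j$,
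$$f^*(x_i,x_j)\ge\lambda+2\epsilon\ \Longrightarrow\ D^*_{ij}\le r_N(\lambda)\ \Longrightarrow\ f^*(x_i,x_j)\ge\lambda-3\epsilon .$$
Since $g_N(r_N(\lambda))\to\lambda$, applying this on a fine finite grid of values of $\lambda$ gives height-consistency. ∎

The gauge serves only to label the levels. The algorithm does not need to know it.

## 3. THE EXCLUDED DIMENSIONS

A nonzero locally finite measure $\sigma$ on $R^p$ is *uniformly distributed* if, for each $t>0$, the mass $\sigma B(y,t)$ is the same at all points $y$ of its support.

**Lemma (Kirchheim and Preiss, 2002):** *The support of a uniformly distributed measure $\sigma$ is the zero set of a real-analytic function on $R^p$. For some integer $m\in\{0,\dots,p\}$, the measure is a constant multiple of $m$-dimensional Hausdorff measure on its support, and the support is an $m$-dimensional analytic submanifold near $\sigma$-almost every point.*

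Two consequences will be used. First, $\sigma B(y,t)\sim ct^m$ as $t\to0$. Second, if $m=p$, the support has interior points and so is all of $R^p$. In that case $\sigma$ is a multiple of Lebesgue measure.

For an even measure with gauge $h$, define the apparent dimension at scale $2^{-n}$ by
$$\alpha_n=\log_2\frac{h(2^{-n})}{h(2^{-n-1})}.$$
This sequence is bounded, by Lemma 1. Call $(\beta_w)_{w\ge0}$ a *limit sequence* if there are $n_j\to\infty$ with $\alpha_{n_j+w}\to\beta_w$ for every integer $w\ge0$. Any sequence $n_j\to\infty$ has a subsequence which produces one.

**Lemma 2:** *Every limit sequence converges to an integer $m\in\{0,\dots,p\}$. If $m=p$, all its terms equal $p$.*

**Proof:** Put $r_j=2^{-n_j}$. By Lemma 1 it may be assumed that $h(tr_j)/h(r_j)\to H(t)\in(0,\infty)$ for every positive rational $t$. List these rationals as $t_1=1,t_2,\dots$. By evenness, there are integers $l_j\to\infty$ for which the sets
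$$G_j=\Big\{x\in X:\ \Big|\frac{\nu B(x,t_ir_j)}{h(r_j)}-H(t_i)\Big|\le\frac1{l_j}\ \text{ for all }i\le l_j\Big\}$$
satisfy $\nu(X\setminus G_j)\le l_j^{-p-1}$. By (2.2), there are points $z_j\in G_j$ with
$$\nu(B(z_j,l_jr_j)\setminus G_j)\le Ch(r_j)/l_j. \tag{3.1}$$

The measures $\sigma_j(E)=\nu(z_j+r_jE)/h(r_j)$ are bounded on each ball. Along a subsequence they converge vaguely to a measure $\sigma$, and $\sigma B(0,1)\ge1$. By (3.1), each point $y$ of the support of $\sigma$ is a limit of points of $(G_j-z_j)/r_j$. Hence, for rational $t$,
$$\sigma(\operatorname{int}B(y,t))\le H(t)\le\sigma B(y,t).$$
It follows that $\sigma B(y,t)=\inf_{t'>t}H(t')$ for all $t>0$, so $\sigma$ is uniformly distributed. Thus $H(t)\sim ct^m$ as $t\to0$, with equality for all $t$ if $m=p$. Since $\beta_w=\log_2[H(2^{-w})/H(2^{-w-1})]$, the lemma follows. ∎

**Theorem 2:** *Let $\nu$ be even, and let $e_n$ be the distance from $\alpha_n$ to $\{0,1,\dots,p-1\}$.*

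*(i) Either $\alpha_n\to p$, or $(e_1+\dots+e_n)/n\to0$.*

*(ii) If $\nu$ has dimension $s$, then $s=p$ or $s\le p-1$.*

*(iii) If, on a set of positive measure, the lower and upper limits of $\nu B(x,r)/r^s$ as $r\to0$ are positive and finite, then $s$ is an integer.*

**Proof:** (i) Suppose first that some limit sequence converges to $p$. The argument in this case is in the spirit of the Butler–McGehee lemma of topological dynamics. Fix $\delta\in(0,1)$, and call $n$ *full* if $|\alpha_n-p|\le\delta$.

There is a $T$ such that any $n\ge T$ is full whenever $n+1,\dots,n+T$ are full. If not, there would be a limit sequence with $|\beta_0-p|\ge\delta$ and $|\beta_w-p|\le\delta$ for all $w\ge1$. Its integer limit would have to be $p$, contradicting the last part of Lemma 2.

By supposition and Lemma 2, the constant sequence $p$ is a limit sequence. So runs of $T$ full integers occur arbitrarily far out, and downward induction shows that every $n\ge T$ is full. As $\delta$ is arbitrary, $\alpha_n\to p$.

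Suppose instead that every limit sequence converges to an integer at most $p-1$. Fix $\delta>0$. There is a $T$ such that each $n\ge T$ begins a block of some length $w\in\{1,\dots,T\}$ with
$$e_n+\dots+e_{n+w-1}\le\delta w .$$
If not, there would be a limit sequence whose distances to $\{0,\dots,p-1\}$ have all their initial averages at least $\delta$, although these distances tend to zero. Laying such blocks end to end gives $\limsup(e_1+\dots+e_n)/n\le\delta$.

(ii) Evenness gives $\log h(r)/\log r\to s$, and so $(\alpha_1+\dots+\alpha_n)/n\to s$. Now apply (i).

(iii) There is a set of positive measure on which $cr^s\le\nu B(x,r)\le Cr^s$ for all $r$ below a fixed bound. Evenness then gives $h(r)\asymp r^s$ for small $r$. So any limit sequence satisfies $\beta_0+\dots+\beta_{w-1}=sw+O(1)$, and $s$ is an integer by Lemma 2. ∎

Part (iii) covers the Ahlfors regular measures, for which $\nu B(x,r)\asymp r^s$ throughout $X$ for $r\le1$. By Theorem 1, the procedure is therefore not rank-consistent for the natural measure on the von Koch curve, the Sierpiński gasket or carpet, or the Menger sponge, in a Euclidean space of any dimension.

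Part (i) indicates where to look for examples. An even measure of fractional dimension must appear to have integer dimension at most scales, and must alternate between different integers. The gap arises because, once the apparent dimension has left $p$, it cannot return there for a long run of finer scales.

## 4. FRACTALS ON WHICH THE PROCEDURE IS CONSISTENT

Under increasing magnification, a tightly wound helix looks like a line, then like a cylinder, and then like a line again. At every magnification it looks the same from each of its points. The construction winds a helix about a circle, a finer helix about the result, and so on.

### 4.1 Balls on a Helix

The following estimate shows that a small error in the radius causes a small error in the mass, however tight the winding.

**Lemma 3:** *Let $0<b\le a/4$ and $\psi(u)=[b^2u^2+4a^2\sin^2(u/2)]^{1/2}$. Let $G(r)$ be the Lebesgue measure of $\{u\in R:\psi(u)\le r\}$. Then, with absolute constants, for $r>0$ and $0<\epsilon\le1/5$,*
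$$G(r)\asymp(1+r/b)\min(1,r/a),\qquad G((1+\epsilon)r)\le(1+C\epsilon^{1/6})G(r).$$

**Proof:** Write $u=2\pi j+w$ with $|w|\le\pi$. The set $\{\psi\le2r\}$ meets at most $C(1+r/b)$ periods, and on it $|w|\le Cr/a$. Conversely, $\psi\le r$ whenever $2\pi b|j|\le r/2$ and $|w|\le\frac14\min(1,r/a)$. This proves the first assertion.

For the second, let $S=\{r<\psi\le(1+\epsilon)r\}$. On $S$ the function $\psi^2$ ranges in an interval of length at most $3\epsilon r^2$. The standard sublevel estimate will be used (see Carbery, Christ and Wright, 1999): if $|F^{(j)}|\ge K$ on an interval, then the part of that interval where $F$ lies in a given range of length $\eta$ has measure at most $C_j(\eta/K)^{1/j}$. Here
$$(\psi^2)''=2b^2+2a^2\cos u,\qquad(\psi^2)'''=-2a^2\sin u .$$

If $r\le a$, then $S$ lies in the intervals where $|\sin(u/2)|\le0.6$, and there $(\psi^2)''\ge a^2/2$. So $S$ has measure at most $C\epsilon^{1/2}r/a$ in each period.

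If $a\le r\le a\epsilon^{-1/4}$, divide each period into at most five intervals on each of which one of the two derivatives has modulus at least $a^2$. Since $\epsilon r^2/a^2\le\epsilon^{1/2}$, the set $S$ has measure at most $C\epsilon^{1/6}$ in each period.

If $r\ge a\epsilon^{-1/4}$, then $r-2a\le b|u|\le(1+\epsilon)r$ on $S$. So its total measure is at most $C\epsilon^{1/4}r/b$.

In each case, comparison with the first assertion completes the proof. ∎

### 4.2 The Iterated Coil

**Theorem 3:** *For each $s\in[1,2]$ there is a uniformly even measure of dimension $s$ whose support is a simple closed curve in $R^3$.*

**Proof:** *STEP 1: The curve.* Choose integers $P_n,Q_n$, all larger than a sufficiently large absolute constant and tending to infinity, such that
$$\log P_n=(s-1)n+o(n),\qquad\log Q_n=(2-s)n+o(n).$$
Starting from $a_1=v_1=1$, define
$$b_n=a_n/P_n,\qquad a_{n+1}=b_n/Q_n,\qquad v_{n+1}=P_{n+1}v_n,\qquad\omega_n=v_n/a_n .$$
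Then $\omega_1=1$, each $\omega_n$ is an integer, and $v_{n-1}=b_n\omega_n$ for $n\ge2$. The nth coil will have radius $a_n$, and its turns will be about $2\pi b_n$ apart.

Let $U_0,V_0,W_0$ be a fixed orthonormal basis of $R^3$. Define $2\pi$-periodic orthonormal frames by
$$\begin{aligned}
U_n(t)&=\cos(\omega_nt)\,U_{n-1}(t)+\sin(\omega_nt)\,W_{n-1}(t),\\
V_n(t)&=-\sin(\omega_nt)\,U_{n-1}(t)+\cos(\omega_nt)\,W_{n-1}(t),\\
W_n(t)&=V_{n-1}(t).
\end{aligned}$$
Put
$$\gamma(t)=\sum_{n\ge1}a_nU_n(t),$$
and let $\nu$ be the distribution of $\gamma(t)$ for $t$ uniform on $[0,2\pi)$.

The derivative of the nth frame has operator norm at most $\omega_1+\dots+\omega_n\le2\omega_n$. Also $U_1'=V_1$, and $U_n'=\omega_nV_n+O(\omega_{n-1})$ for $n\ge2$. The partial sums $\gamma_n$ therefore satisfy
$$\gamma_n'=v_n[V_n+O(1/P_n)]. \tag{4.1}$$
The constants in this step and the next are absolute.

*STEP 2: Its chords.* Let $n\ge2$, and split $\gamma(t+\tau)-\gamma(t)$ into three parts.

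By (4.1), the increment of $\gamma_{n-1}$ is
$$v_{n-1}\tau\,[V_{n-1}(t)+O(1/P_{n-1}+\omega_{n-1}|\tau|)].$$

If the frame of index $n-1$ is frozen at time $t$, the increment of $a_nU_n$ is perpendicular to $V_{n-1}(t)$ and has length $2a_n|\sin(\omega_n\tau/2)|$. The error due to freezing is $O(a_n\omega_{n-1}|\tau|)=O(v_{n-1}|\tau|/P_{n-1})$.

The remaining terms contribute $O(a_{n+1})$. So, writing
$$\psi_n(\tau)=[v_{n-1}^2\tau^2+4a_n^2\sin^2(\omega_n\tau/2)]^{1/2},$$
we have
$$\big|\,|\gamma(t+\tau)-\gamma(t)|-\psi_n(\tau)\big|\le C(1/P_{n-1}+\omega_{n-1}|\tau|)\,\psi_n(\tau)+Ca_{n+1}. \tag{4.2}$$
Treating $\omega_n|\tau|\le\pi$ and $\omega_n|\tau|>\pi$ separately gives
$$\psi_n(\tau)\ge\tfrac12\min(v_n|\tau|,b_n). \tag{4.3}$$

Put $\rho_n=b_nQ_n^{-1/2}$ and $\tau_n=\rho_n/v_n$. Both sequences decrease to zero. On the range
$$I_n=\{\tau:\ Q_n^{-1/4}\tau_n\le|\tau|\le8\tau_{n-1}\}$$
we have $\omega_{n-1}|\tau|\le8/P_{n-1}$ and, by (4.3), $a_{n+1}\le2Q_n^{-1/4}\psi_n(\tau)$. Hence, for all $t$ and all $\tau\in I_n$,
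$$(1-\epsilon_n)\psi_n(\tau)\le|\gamma(t+\tau)-\gamma(t)|\le(1+\epsilon_n)\psi_n(\tau), \tag{4.4}$$
where $\epsilon_n=C(P_{n-1}^{-1}+Q_n^{-1/4})$ is at most $1/2$ and tends to zero.

Since $\gamma_1$ is a unit circle, (4.3) and (4.4) also hold for $n=1$ on $I_1=\{Q_1^{-1/4}\tau_1\le|\tau|\le\pi\}$, with $\psi_1(\tau)=2|\sin(\tau/2)|$ and $\epsilon_1=1/2$. The ranges $I_n$ cover $0<|\tau|\le\pi$. So $\gamma$ is a simple closed curve.

*STEP 3: Its balls.* Let $n\ge2$ and $\rho_n\le r\le\rho_{n-1}$. If $8\tau_{n-1}\le|\tau|\le\pi$, then $\tau\in I_j$ and $|\tau|\ge8\tau_j$ for some $j<n$. By (4.3) and (4.4), the corresponding chord has length at least $2\rho_j>r$. Also $\psi_n(\tau)\ge8\rho_{n-1}$ whenever $|\tau|\ge8\tau_{n-1}$.

Let $G_n(r)$ be the measure of $\{\tau\in R:\psi_n(\tau)\le r\}$. These remarks and (4.4) give, for all $t$,
$$G_n\Big(\frac r{1+\epsilon_n}\Big)-2Q_n^{-1/4}\tau_n\ \le\ 2\pi\,\nu B(\gamma(t),r)\ \le\ G_n\Big(\frac r{1-\epsilon_n}\Big)+2Q_n^{-1/4}\tau_n .$$
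Apply Lemma 3 with $u=\omega_n\tau$, $a=a_n$ and $b=b_n$. Its first assertion gives $G_n(r)\ge G_n(\rho_n)\asymp\tau_n$. Its second then shows that both bounds equal $(1+o(1))G_n(r)$, uniformly in $r$. So $\nu$ is uniformly even, with gauge $h(r)=\nu B(\gamma(0),r)$.

Finally, $h(\rho_n)\asymp\tau_n$, while
$$\log(1/\rho_n)\sim n^2/2,\qquad\log(1/\tau_n)=\log(1/\rho_n)+\log v_n\sim sn^2/2 .$$
As $h$ is monotone, $\log h(r)/\log r\to s$. ∎

### 4.3 Measures of Revolution

Let $\mu$ be a finite measure whose support $Y$ is a nonempty compact subset of the half-space $\{y=(\bar y,z)\in R^{q-1}\times R:z>0\}$. Its *revolution* $\nu$ is the image of $z\,d\mu(y)\,d\phi$ under
$$(y,\phi)\mapsto x=(\bar y,\,z\cos\phi,\,z\sin\phi)\in R^{q+1},$$
with $\mu$ scaled so that $\nu$ has mass 1. The support of $\nu$ is homeomorphic to the product of $Y$ and a circle, and
$$|x-x'|^2=|y-y'|^2+4zz'\sin^2((\phi-\phi')/2).$$
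Integrating over $\phi'$ gives $\nu B(x,r)=(1+O(r))M(y,r)$ uniformly on the support, where
$$M(y,r)=2\int(r^2-|y-y'|^2)_+^{1/2}\,d\mu(y')=2r\int_0^1\mu B\big(y,r\sqrt{1-w^2}\big)\,dw. \tag{4.5}$$
In particular,
$$r\,\mu B(y,r/2)\le M(y,r)\le2r\,\mu B(y,r). \tag{4.6}$$
By (4.5), revolution preserves uniform evenness. By (4.6), it raises the dimension by 1.

**Proof of the Main Theorem:** Clearly (ii) implies (i), and (i) implies (iii) by Theorems 1 and 2. Assume (iii). If $p=2$, take normalized length on a circle. If $p\ge3$, write $s=s_0+j$ with $s_0\in[1,2]$ and an integer $0\le j\le p-3$. Take the measure of Theorem 3 with dimension $s_0$, and translate and revolve it $j$ times. The result is a uniformly even measure of dimension $s$ in $R^{3+j}\subset R^p$, whose support is homeomorphic to a product of $j+1$ circles. Theorem 1 gives (ii). ∎

## 5. AN EXAMPLE OF THE FAILURE OF SET-CONSISTENCY

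The negative results so far concern the order of the observations. When there is rotational symmetry, unevenness also spoils the clusters themselves. A circle along which small balls are unusually heavy acts as a bridge across a valley of the density. Recall that $\mu$ is *doubling* if $\mu B(y,2r)\le C\mu B(y,r)$ for all $y$ in its support and all $r>0$.

**Theorem 4:** *Let $\nu$ be the revolution of a doubling measure $\mu$ with connected support $Y$. The procedure is strongly set-consistent for $\nu$ if and only if $\nu$ is uniformly even. If it is not, then for all small $\epsilon>0$ the density $f=1+\epsilon\cos2\phi$ has disjoint high-density clusters $A,A'$ with*
$$\liminf_{N\to\infty}\Pr\{A_N\cap A'_N=\emptyset\}=0 .$$

**Proof:** Sufficiency is contained in Theorem 1. Suppose that $\nu$ is not uniformly even.

By (4.5), $M(y,r)$ is continuous and $M(y,r)/r$ is nondecreasing in $r$. By (4.5), (4.6) and doubling,
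$$M(y,(1+\eta)r)\le(1+C\sqrt\eta)\,M(y,r)\qquad(0<\eta\le1). \tag{5.1}$$
Let $R(y,\theta)$ solve $M(y,R)=\theta$. Changing $\theta$ by a given factor changes $R$ by at most that factor. Since $M$ is the mass of a ball under the product of $\mu$ and Lebesgue measure on a line, $|R(y,\theta)-R(y',\theta)|\le|y-y'|$.

Let $R_-$ and $R_+$ be the least and greatest values of $R(\cdot,\theta)$ on $Y$, attained at $y_-$ and $y_+$. Both tend to zero with $\theta$. If $R_+/R_-$ tended to 1, then (5.1) would make $\nu$ uniformly even. Hence, using (2.1), there is a $\delta>0$ such that $R_+\ge(1+\delta)R_-$ at $\theta=\theta_N$ for infinitely many $N$. Only these $N$ are considered.

Let $\epsilon$ be small compared with $\delta$. The components of $\{f\ge1\}$ are
$$A=\{|\phi|\le\pi/4\},\qquad A'=\{|\phi-\pi|\le\pi/4\}.$$
Write $y_i$ for the point of $Y$ corresponding to $x_i$. By Chernoff's bound, with probability tending to 1,
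$$(1-2\epsilon)R(y_i,\theta)\le d_k(x_i)\le(1+2\epsilon)R(y_i,\theta)\quad\text{for all }i. \tag{5.2}$$

Mark points around the circle generated by $y_-$, at spacings between $\epsilon R_-/2$ and $\epsilon R_-$. There are $O(N)$ marks, since $\theta\le CR_-$. By doubling, the ball of radius $\epsilon R_-$ about each mark has probability content at least $c\theta$, where $c$ depends on $\epsilon$. So with probability tending to 1 every such ball contains an observation. By (5.2), these observations form a chain of neighbours along which
$$D\le(1+4\epsilon)R_- .$$
The chain meets both $A$ and $A'$.

In the same way, there is an observation within $\epsilon R_+$ of the point with coordinates $(y_+,0)$. It lies in $A$, and by (5.2) every edge at this observation has
$$D\ge(1-3\epsilon)(R_++R_-)/2>(1+4\epsilon)R_- .$$
The cluster $A_N$ is therefore formed at a level at which the chain is already connected. It contains the whole chain, and so meets $A'_N$. ∎

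As an illustration, revolve the closed von Koch snowflake curve, with its natural measure, about a line in its plane that does not meet it. The result is a topological torus in $R^3$ of dimension $1+\log4/\log3\approx2.26$. By Theorems 2 and 4, for every sequence $k$ considered here, the procedure is not set-consistent for a smooth density with two modal regions on this surface. The same holds for every measure covered by Theorem 4 in $R^3$ whose dimension lies strictly between 2 and 3. In $R^4$, by contrast, revolving an iterated coil gives a torus of any of these dimensions on which the procedure is consistent in all three senses.
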